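\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{remark}[thm]{Remark}
\newenvironment{proof}{{\bf Proof.} }{\hfill$\blacksquare$}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The maximal dimension of the global attractor, up to logarithms,\\ for the all-to-all Kuramoto model with Hebbian interactions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the all-to-all Kuramoto model in which $N$ phases evolve together with $N(N-1)/2$ Hebbian weights, damped at rate $\alpha$. Bronski et al.\ showed that its fixed points and their stability reduce to those of the $N$-dimensional classical model. We ask how many dimensions the whole of the long-time dynamics occupies. With $P=N/(1+\alpha^2)$, we prove that the dimension of the global attractor, maximized over the natural frequencies, is $N(1+P)$ up to a factor $O(\log^7(2+P))$. In particular, for fixed $\alpha$, large $N$ and suitably chosen frequencies there are quasi-periodic solutions with $N^{2-o(1)}$ unstable directions, although every fixed point has fewer than $N$. As $N\to\infty$, the global attractor can be described exactly by $O(N)$ variables for all frequencies if and only if $\alpha$ is at least of order $\sqrt N$.
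\end{abstract}

{\bf An adaptive network has a dynamical variable on every edge, and a basic question is how many of these variables matter in the long run. For the fixed points of the Hebbian Kuramoto model the edge variables can be eliminated altogether. We answer the question for the global attractor, which contains every bounded solution, stable or not. On the all-to-all network, for the worst choice of natural frequencies and up to logarithms, the number of degrees of freedom per oscillator grows like the ratio of the learning time to the phase relaxation time, until it saturates at the number of neighbors. The extra degrees of freedom come from oscillators that repeatedly linger near an unstable phase, where they amplify small changes in their own weights.}

\section{Introduction}

In a network of neurons the connections change in response to the activity that they carry. One of the simplest models of this effect is the Kuramoto model with a Hebbian learning rule\cite{SYT,HNP}. On a graph with $N$ vertices and $E$ edges it can be scaled to read
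\begin{align}
\begin{split}
\frac{d\theta_i}{dt}={}&\omega_i+\sum_{j\in N(i)}\gamma_{ij}\sin(\theta_j-\theta_i)\\
\frac{d\gamma_{ij}}{dt}={}&\cos(\theta_i-\theta_j)-\alpha\gamma_{ij}.
\end{split}
\label{eqn:model}
\end{align}
Here $N(i)$ is the set of neighbors of $i$, $\gamma_{ij}=\gamma_{ji}$, and $\alpha>0$. The phase space is $\mathbb T^N\times\mathbb R^E$, so on the complete graph adaptation raises the number of variables from $N$ to $N(N+1)/2$.

Much effort has gone into bringing this number back down. The weight matrix has been approximated by its average\cite{DBB} or by its row averages\cite{CM}, and adaptation rules have been studied that confine it to a low-dimensional set\cite{MB}. The rigorous results closest to ours are the following.
\begin{itemize}
\item Bronski, He, Li, Liu, Sponseller and Wolbert\cite{BHL} showed that doubling the angles maps the fixed points of (\ref{eqn:model}) to those of the classical Kuramoto model with edge weights $1/(2\alpha)$, and preserves the number of unstable directions. Thus a fixed point has fewer than $N$ unstable directions, for every graph and every $\alpha$. For identical oscillators every solution approaches the set of phase-locked states\cite{GMT}.
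\item For fixed $N$ and sufficiently fast adaptation there is a slow manifold on which the weights are functions of the phases; see Kuehn, Murphy and Sulzbach\cite{KMS}.
\item Berner, Sch\"oll and Yanchuk\cite{BSY} found exact solutions of a family of models of this type in which several clusters rotate rigidly at different frequencies.
\end{itemize}
For a plastic firing-rate network, Clark and Abbott\cite{CA} computed the Kaplan--Yorke dimension numerically. We know of no earlier result on how the dimension of the long-time dynamics of (\ref{eqn:model}) grows with $N$ and $1/\alpha$.

The theorem of \cite{BHL} suggests that the model might always be essentially $N$-dimensional. The natural object on which to test this is the global attractor $\cA$, the union of all solutions that are bounded for all $t\in\mathbb R$. It is compact, invariant, and attracts every bounded set. Put
\[
P=\frac{N}{1+\alpha^2}.
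\]
We prove that on the complete graph, with an absolute constant $c>0$,
\begin{equation}
\frac{c\,N(1+P)}{\log^7(2+P)}\ \le\ \sup_{\omega}\,\dim\cA\ \le\ 2N(1+P).
\label{eqn:main}
\end{equation}
The parameter $P$ has a simple meaning. In the usual mean-field normalization the weights relax towards $(K/N)\cos(\theta_i-\theta_j)$ with a time constant $T$. Then $\alpha^2=N/(KT)$, and $P$ is within a factor two of $\min(N,KT)$.

The upper bound is a standard volume contraction argument, and the work lies in the lower bound. As in the theory of dissipative PDE\cite{BV}, we obtain it from a solution with a large unstable manifold. For fixed $\alpha$, neither fixed points nor the rigidly rotating clusters have enough unstable directions (Remark \ref{rem:need}). We keep the cancellation that underlies the clusters of \cite{BSY}, but we make one cluster follow a \emph{canard}, an orbit that tracks a repelling state for part of each period. Canards of forced phase equations were studied by Guckenheimer and Ilyashenko\cite{GI}, and collective canards of adaptively coupled rotators in \cite{COITM}. Here the canard serves as an amplifier, which destabilizes nearly $P$ weight modes at each of nearly $N$ oscillators.

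\section{Main Results}

On $\cA$ the weights are determined by the history of the phases,
\begin{equation}
\gamma_{ij}(t)=\int_0^\infty e^{-\alpha s}\cos\big(\theta_i(t-s)-\theta_j(t-s)\big)\,ds,
\label{eqn:memory}
\end{equation}
so $|\gamma_{ij}|\le1/\alpha$. We use this formula also for $i=j$, which does not affect (\ref{eqn:model}). As in \cite{BHL}, the Jacobian is the symmetric matrix
\[
J=\left(\begin{array}{c|c}A&B\\\hline B^T&-\alpha I\end{array}\right),\qquad
A=-\sum_{\text{edges }ij}\gamma_{ij}\cos(\theta_i-\theta_j)\,(e_i-e_j)(e_i-e_j)^T,
\]
where the column of $B$ belonging to the edge $ij$ is $\sin(\theta_j-\theta_i)(e_i-e_j)$.

We cite a theorem of Douady and Oesterl\'e\cite{DO}, in the form due to Hunt\cite{Hunt}: if the derivative of a smooth map uniformly contracts $\ell$-dimensional volumes on a compact invariant set, then that set has upper box dimension at most $\ell$.

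\begin{lem}\label{lem:upper}
For every graph with $N\ge2$, every $\alpha>0$ and every $\omega$, the upper box dimension of $\cA$ is at most $2N+4E/(1+\alpha^2)$.
\end{lem}

\begin{proof}
For a symmetric matrix $Q$ let $\tr_+Q$ be the sum of its positive eigenvalues. This is the maximum of $\tr(\Pi Q)$ over orthogonal projections $\Pi$, so it is subadditive. On $\cA$ we have $\tr_+A\le2E/\alpha$. The matrix $B$ has at most $N$ nonzero singular values, whose squares sum to at most $2E$. Hence
\begin{equation}
\tr_+(J+\alpha I)\le\alpha N+\tr_+A+\sqrt{2NE}\le\alpha d,\qquad d=\frac{3N}{2}+\frac{3E}{\alpha^2}.
\label{eqn:trace}
\end{equation}
So $\tr(\Pi J)\le\alpha(d-\ell)$ when $\Pi$ has rank $\ell$. By Liouville's formula the time-one map uniformly contracts $\ell$-volumes on $\cA$ for $\ell>d$. The dimension is therefore at most $d+1\le2N+3E/\alpha^2$. It is also at most $N+E$, and $\min(1,3/\alpha^2)\le4/(1+\alpha^2)$.
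\end{proof}

From now on the graph is complete. Divide the oscillators into groups $a=0,1,2,\dots$ of sizes $N_a\ge2$. Give each oscillator $l$ an offset $\chi_l$, in such a way that
\begin{equation}
\sum_{l\in a}e^{2\ii\chi_l}=0\quad\text{for every group }a.
\label{eqn:splay}
\end{equation}
This is the splay condition of \cite{BSY}. Group $0$ has size $2n$, with $n$ offsets equal to $0$ and $n$ equal to $\pi/2$. In every other group the offsets are spaced by $\pi/N_a$. For a time scale $\nu>0$ put
\[
\eps=\frac{\alpha}{\nu},\qquad k_a=\frac{N_a}{2\alpha\nu},\qquad
Z[\phi](t)=\eps\int_0^\infty e^{-\eps s}\,e^{\ii(\phi(t)-\phi(t-s))}\,ds.
\]
By (\ref{eqn:splay}), $\sum_{l\in b}\sin(\phi+\chi_l)\cos(\phi'+\chi_l)=\frac12N_b\sin(\phi-\phi')$ for all angles $\phi,\phi'$. Substituting (\ref{eqn:memory}) into (\ref{eqn:model}) therefore gives the following.

\begin{obs}\label{obs:groups}
Suppose that the functions $x_a$ satisfy, for all real times,
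\begin{equation}
x_a'=\tilde\omega_a+\sum_bk_b\im Z[x_b-x_a].
\label{eqn:groups}
\end{equation}
Then the phases $\theta_l(t)=x_a(\nu t)+\chi_l$, $l\in a$, with the weights (\ref{eqn:memory}), form a bounded solution of (\ref{eqn:model}) for the frequencies $\omega_l=\nu\tilde\omega_a$.
\end{obs}

The perturbations that break up group $0$ are governed by the scalar equation
\begin{equation}
\xi'(t)=\sum_ak_a\,\eps\int_0^\infty e^{-\eps s}\cos\big(\phi_a(t)-\phi_a(t-s)\big)\big(\xi(t-s)-\xi(t)\big)\,ds,
\qquad\phi_a=x_a-x_0.
\label{eqn:lin}
\end{equation}

\begin{lem}\label{lem:twins}
Suppose that (\ref{eqn:lin}) has $M$ linearly independent complex solutions that decay exponentially as $t\to-\infty$. Then the linearization of (\ref{eqn:model}) about the solution of Observation \ref{obs:groups} has $(n-1)M$ such solutions.
\end{lem}

\begin{proof}
The linearized equations for the variations $\Theta_i$ and $\Gamma_{il}$ of the phases and weights are
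\begin{align*}
\dot\Theta_i&=\sum_l\Big(\gamma_{il}\cos(\theta_l-\theta_i)(\Theta_l-\Theta_i)+\Gamma_{il}\sin(\theta_l-\theta_i)\Big),\\
\dot\Gamma_{il}&=\sin(\theta_l-\theta_i)(\Theta_i-\Theta_l)-\alpha\Gamma_{il}.
\end{align*}
Let $I$ be the set of oscillators in group $0$ with offset $0$. They share a phase $\theta_I$ and weights $\gamma_{Il}$. Let $v$ be a vector supported on $I$ with $\sum v_l=0$, and let $\xi$ be one of the given solutions, written in the original time. Put
\[
\eta_l(t)=\int_0^\infty e^{-\alpha s}\big(\xi\sin(\theta_l-\theta_I)\big)(t-s)\,ds,\qquad
\Theta_i=v_i\xi,\qquad\Gamma_{il}=v_i\eta_l+v_l\eta_i.
\]
The equations for $\Gamma$ hold by construction. In the equation for $\Theta_i$, the terms containing $v_l$ have the same coefficient for all $l\in I$, so they cancel. What is left is $v_i$ times the equation
\[
\dot\xi=\sum_l\big(\eta_l\sin(\theta_l-\theta_I)-\xi\,\gamma_{Il}\cos(\theta_l-\theta_I)\big).
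\]
By (\ref{eqn:splay}), both $\sin(\phi+\chi_l)\sin(\phi'+\chi_l)$ and $\cos(\phi+\chi_l)\cos(\phi'+\chi_l)$ sum over group $a$ to $\frac12N_a\cos(\phi-\phi')$. So this equation is (\ref{eqn:lin}). There are $n-1$ independent choices of $v$.
\end{proof}

The plan is now easy to describe. Each group that rotates at its own frequency contributes to (\ref{eqn:lin}) a weight mode with decay rate $\eps$. The mode becomes unstable when $k_a$ times the response of $\xi$ to forcing at that frequency has a large enough real part. We use a \emph{comb} of $M$ small groups with $k_a$ of order $1/M$, so we need a response much larger than $M$ across a whole band of frequencies. Four large \emph{driver} groups will supply it by forcing $x_0$ along a canard.

We fix the parameters as follows. Let
\[
S(\delta,\delta')=\frac1{1-\ii\delta}+\frac1{1-\ii\delta'},\qquad
S(1,2)=\frac{7+9\ii}{10}=s_*e^{\ii t_*},\qquad\beta=1-\cos t_*,
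\]
so that $t_*=\arctan(9/7)\approx0.910$. The partial derivatives of $S$ at $(1,2)$ are $-1/2$ and $-(4+3\ii)/25$. Hence $S:\mathbb R^2\to\mathbb C$ is a local diffeomorphism there. Define $\Lambda$ by
\[
\Lambda e^{\beta\Lambda}=P,
\]
and assume that $P$ is large. The symbols $O$, $o$ and $\asymp$ refer to $P\to\infty$. They and the constants $C$ are uniform in $N$, $\alpha$ and all indices. Thus $\Lambda\asymp\log P$. Put
\[
n=\lfloor N\Lambda^{-4}\rfloor,\qquad M=\lfloor P\Lambda^{-3}\rfloor,\qquad
r=\lceil(1+\alpha^2)\Lambda^2\rceil,\qquad m=\Big\lfloor\frac{N-2n-Mr}{4}\Big\rfloor.
\]
Since $N\ge P$ and $Mr\le2N/\Lambda$, both $n$ and $M$ are large, and $m=(1+o(1))N/4$. The drivers are the groups $1,\dots,4$, each of size $m$. The comb consists of the groups $5,\dots,M+4$, with sizes $r$ or $r+1$ chosen to make the total $N$. We choose $\nu$ so that the drivers have $k_1=\dots=k_4=k:=\pi\Lambda/(4s_*)$. Then $k_a=kN_a/m$ and $\eps=2\alpha^2k/m=O(\Lambda/P)$, so
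\begin{equation}
k_0\asymp\Lambda^{-3},\qquad
k_b\asymp\frac1M\asymp\Lambda^2e^{-\beta\Lambda}\quad(b\ge5),\qquad
\eps=O(e^{-\beta\Lambda}).
\label{eqn:sizes}
\end{equation}

We look for a solution of (\ref{eqn:groups}) in which each $x_a(t)-\Omega_at$ is $\pi$-periodic, where
\begin{equation}
\Omega_0=1,\qquad\Omega_j=\sigma_j(1+\eps\delta_j)\quad(1\le j\le4),\qquad
\Omega_b=\frac54+\frac{b-4}{2M}\quad(b\ge5).
\label{eqn:freqs}
\end{equation}
Here $\sigma=(1,1,-1,-1)$, and the detunings $\delta_j$ are to be determined.

For a continuous $\pi$-periodic function $f$, let $\av f$ be its mean and let $\|f\|_1=\av{|f|}$. For $\re z>0$ put
\[
G_zf(t)=\int_0^\infty e^{-zs}f(t-s)\,ds=\frac1{1-e^{-\pi z}}\int_0^\pi e^{-zs}f(t-s)\,ds.
\]
The second expression shows that
\begin{equation}
\|G_zf\|_\infty\le\frac{C\|f\|_1}{\dist(z,2\ii\mathbb Z)}\quad(|z|\le5),\qquad
\Big\|G_zf-\frac{\av f}{z}\Big\|_\infty\le C\|f\|_1\quad(|z|\le1).
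\label{eqn:G}
\end{equation}
Moreover,
\begin{equation}
Z[\phi]=\eps\,w\,G_{\eps-\ii\Delta}\bar w\qquad\text{if }e^{\ii\phi}=e^{\ii\Delta t}w\text{ with $w$ $\pi$-periodic.}
\label{eqn:ZG}
\end{equation}

The model for the canard is
\[
U(t)=2\arctan e^{\Lambda(\cos t_*-\cos t)},\qquad0\le t\le\pi,
\]
which solves $U'=\Lambda\sin t\,\sin U$. It stays near the repelling state $0$ until the time $t_*$, and then jumps to $\pi$.

\begin{lem}\label{lem:canard}
Let $\tau=\Lambda^{-5/4}$, and let $f\in C[0,\pi]$ be real with $\|f\|_\infty\le\tau$. There is a unique constant $\tilde\omega_0$ for which the solution of
\[
u'=\tilde\omega_0+\Lambda\sin t\,\sin u+f,\qquad u(t_*)=\pi/2
\]
satisfies $u(\pi)=u(0)+\pi$. We have $|\tilde\omega_0|\le2\tau$ and $\|u-U\|_\infty\le12\tau$, and $u$ depends continuously on $f$.
\end{lem}

\begin{proof}
The difference $u(\pi)-u(0)$ is continuous in $(\tilde\omega_0,f)$ and strictly increasing in $\tilde\omega_0$. Put $\psi=u-U$, so that $\psi(t_*)=0$, and note that $0<\pi-(U(\pi)-U(0))=O(e^{-\beta\Lambda})$.

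If $\tilde\omega_0=-2\tau$, then comparison gives $\psi(\pi)<0<\psi(0)$, so $u(\pi)-u(0)<\pi$. If $\tilde\omega_0=2\tau$, then $\psi(0)<0$, and the inequality $\psi'\ge\tau-\Lambda|\psi|$ gives $\psi(\pi)\ge\tau/(2\Lambda)$, so $u(\pi)-u(0)>\pi$. This proves existence, uniqueness and continuity.

For $t\ge t_*$ we have $\cos U\le0$, so $|\psi|'\le\Lambda\psi^2+3\tau$. As long as $|\psi|\le12\tau$ the right side is $(3+o(1))\tau$. Since $3\pi<12$, the bound $12\tau$ is never reached. For $t\le t_*$ we have $\cos U\ge0$, and the same argument applies backward in time.
\end{proof}

\begin{lem}\label{lem:exist}
There are detunings $\delta=(1,2,1,2)+O(1/\Lambda)$, constants $|\tilde\omega_a|\le(\frac12+o(1))k$, and a solution of (\ref{eqn:groups}) with the following properties. Each $x_a(t)-\Omega_at$ is $\pi$-periodic, and for $a\ge1$ it has modulus at most $\Lambda^{-5/2}$. On $[0,\pi]$ we have $x_0=U+O(\Lambda^{-5/4})$ and
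\begin{equation}
D(t):=\sum_ak_a\re Z[x_a-x_0]=-\Lambda\sin t\,\cos U+O(\Lambda^{-1/4}).
\label{eqn:D}
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal K$ be the set of all $(u,p_1,\dots,p_{M+4})$ such that
\begin{itemize}
\item $u\in C[0,\pi]$ is real, $u(\pi)=u(0)+\pi$, and $\|u-U\|_\infty\le1/\Lambda$;
\item each $p_a$ is real, continuous and $\pi$-periodic, with $\av{p_a}=0$ and $\|p_a\|_\infty\le\Lambda^{-5/2}$.
\end{itemize}
This set is nonempty, closed and convex. We construct a map of $\mathcal K$ into itself whose fixed points solve (\ref{eqn:groups}).

\emph{The detunings.} Given a point of $\mathcal K$, extend $u$ to a function $x_0$ with $x_0(t+\pi)=x_0(t)+\pi$, and put $h_\pm=\av{e^{\ii(x_0\mp t)}}$. In $L^1[0,\pi]$, the function $e^{\ii u}$ is within $O(1/\Lambda)$ of the function equal to $1$ before $t_*$ and to $-1$ after it. So $h_+$ and $\bar h_-$ both equal $(2\ii/\pi)e^{-\ii t_*}+O(1/\Lambda)$. By the choice of $k$, the local inverse of $S$ gives $\delta=(1,2,1,2)+O(1/\Lambda)$, depending continuously on $u$, with
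\begin{equation}
k\,h_+S(\delta_1,\delta_2)=k\,\bar h_-S(\delta_3,\delta_4)=\ii\Lambda/2.
\label{eqn:tune}
\end{equation}
Put $x_a=\Omega_at+p_a$ for $a\ge1$. The forces $F_a=\sum_bk_b\im Z[x_b-x_a]$ are $\pi$-periodic by (\ref{eqn:ZG}).

\emph{The comb.} If $b\ge5$ and $a\le4$, then $\dist(\Omega_b-\Omega_a,2\mathbb Z)\ge1/5$, so (\ref{eqn:G}) and (\ref{eqn:ZG}) give $Z[\pm(x_b-x_a)]=O(\eps)$. For distinct comb groups they give $Z[x_a-x_b]=O(\eps M/|a-b|)$. Since $\log M=O(\Lambda)$, it follows from (\ref{eqn:sizes}) that $F_b=O(\Lambda\eps)$ for $b\ge5$. It also follows that the whole comb contributes $O(\eps)$ to $\sum_bk_bZ[x_b-x_a]$ for $a\le4$. For $b\ge5$ we let the new $p_b$ be the mean-zero primitive of $F_b-\av{F_b}$. It is $O(\Lambda\eps)$.

\emph{Group $0$.} For a driver $j$, apply (\ref{eqn:ZG}) with $\Delta=\sigma_j\eps\delta_j$ and $w=e^{\ii(\sigma_jt+p_j-x_0)}$. The second estimate in (\ref{eqn:G}) gives
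\[
Z[x_j-x_0]=e^{\ii(\sigma_jt-x_0)}\frac{h_{\sigma_j}}{1-\ii\sigma_j\delta_j}+O(\Lambda^{-5/2}).
\]
Summing, and using (\ref{eqn:tune}) and $k_0=O(\Lambda^{-3})$, we find
\begin{equation}
\sum_ak_aZ[x_a-x_0]=-\Lambda\sin t\;e^{-\ii x_0}+O(\Lambda^{-3/2}).
\label{eqn:field}
\end{equation}
Thus $f=F_0-\Lambda\sin t\sin u$ has $\|f\|_\infty\le\tau$. We let the new $u$ be the function that Lemma \ref{lem:canard} assigns to this $f$.

\emph{The drivers.} Their mutual forces are of order $\Lambda$, so we must invert the linear part. For two drivers $j,l$ put $\Omega=\Omega_l-\Omega_j$ and $q=p_l-p_j$. Taylor's formula gives
\[
\im Z[x_l-x_j]=\frac{\eps\Omega}{\eps^2+\Omega^2}+\Big(\frac{\eps^2}{\eps^2+\Omega^2}\,q-\re\,\eps G_{\eps-\ii|\Omega|}q\Big)+O(\|q\|_\infty^2).
\]
We evaluate the bracket using (\ref{eqn:G}), $\av q=0$ and the identity $G_{z-2\ii}q=e^{2\ii t}G_z(e^{-2\ii t}q)$. Write $\hat q=\av{e^{-2\ii t}q}$. Up to $O(\eps)$, the bracket equals
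\[
\frac{q}{1+(\delta_l-\delta_j)^2}\quad\text{if }\sigma_l=\sigma_j,\qquad\qquad
-\re\frac{e^{2\ii t}\hat q}{1-\ii(\delta_l+\delta_j)}\quad\text{if }\sigma_l\ne\sigma_j.
\]
Define two Laplacians, of the form $(Lv)_j=\sum_lc_{jl}(v_j-v_l)$. The first, $L_1$, has the weights $(1+(\delta_l-\delta_j)^2)^{-1}$ on the pairs of equal sign. The second, $L_2$, has the complex weights $(1-\ii(\delta_l+\delta_j))^{-1}$ on the pairs of opposite sign. With $p=(p_1,\dots,p_4)$ we obtain
\[
(F_1,\dots,F_4)=F^*-k\mathcal Lp+\rho,\qquad\mathcal Lp=L_1p-\re\big(e^{2\ii t}L_2\hat p\big).
\]
The constant vector $F^*$ collects the terms $k\eps\Omega/(\eps^2+\Omega^2)$, and its entries have modulus $(\frac12+o(1))k$. Since $|Z|\le1$, group $0$ contributes at most $k_0$ to the remainder. Hence $\|\rho\|_\infty=O(\Lambda^{-4}+\Lambda\eps+k_0)=O(\Lambda^{-3})$.

We let the new $p$ be the mean-zero periodic solution of $p'+k\mathcal Lp=\rho-\av\rho$. To solve this equation, expand in the modes $e^{\ii\ell t}$ with $\ell$ even and nonzero. For $|\ell|\ge4$ the left side acts by $\ii\ell+kL_1$, whose inverse has norm at most $1/|\ell|$ because $L_1$ is real and symmetric. For $\ell=2$ it acts by
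\[
Q=2\ii+kL_1-\tfrac k2L_2.
\]
This matrix equals $2\ii$ on constant vectors and preserves their orthogonal complement. The edges of $L_2$ form a four-cycle, and their weights have imaginary part at least $1/5$. On the complement we therefore have
\[
\im(v^*Qv)\le(2-k/5)|v|^2\le-2|v|^2.
\]
So $\|Q^{-1}\|\le1/2$. The mode $\ell=-2$ is the complex conjugate. Hence the new $p$ exists, is unique, and satisfies $\|p'\|_{L^2}\le\|\rho\|_{L^2}$. In particular $\|p\|_\infty=O(\Lambda^{-3})$.

We have defined a continuous map of $\mathcal K$ into itself. Its image is bounded in $H^1$, hence relatively compact, and Schauder's theorem gives a fixed point. At the fixed point (\ref{eqn:groups}) holds, with $\tilde\omega_0$ from Lemma \ref{lem:canard} and $\tilde\omega_a=\Omega_a-\av{F_a}$ for $a\ge1$. The estimate for $x_0$ comes from Lemma \ref{lem:canard}, and (\ref{eqn:D}) then follows from the real part of (\ref{eqn:field}).
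\end{proof}

We fix this solution and measure its response to forcing. The function $D$ is $\pi$-periodic. On the region $0\le t\le\pi$, $s\le t$, consider the positive measure
\[
d\mu=\frac1\pi\exp\Big(-\int_s^tD\Big)\,ds\,dt,
\]
and let $g$ be its total mass.

\begin{lem}\label{lem:gain}
We have $g\asymp\Lambda^{-3/2}e^{\beta\Lambda}$. Under the probability measure $\mu/g$, the vector $(s,t,x_0(s),x_0(t))$ converges in law to $(0,t_*,0,V)$ as $P\to\infty$, where $V$ is uniform on $[0,\pi]$.
\end{lem}

\begin{proof}
First replace $D$ by the $\pi$-periodic function $D_0$ that equals $-\Lambda\sin t\cos U=-(\log\sin U)'$ on $[0,\pi]$. Then $\exp(-\int_s^tD_0)=y(t)/y(s)$, where
\[
y(t)=\sin U(t)=\frac1{\cosh\big(\Lambda(\cos t_*-\cos t)\big)}\quad\text{on }[0,\pi],\qquad
y(t+\pi)=\kappa\,y(t),\qquad\kappa\asymp e^{-2\Lambda\cos t_*}.
\]
The function $y$ increases on $[0,t_*]$ and decreases on $[t_*,\pi]$. So $y(t)/y(s)\le1$ whenever $s$ lies between $t$ and $t_*$. Replacing the constraint $s\le t$ by $s\le t_*$ therefore changes the measure by at most $\pi$ in total variation. Up to the factor $1/\pi$, the result is the product of $y(t)\,dt$ on $[0,\pi]$ and $ds/y(s)$ on $(-\infty,t_*]$.

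The density of the first factor is exponentially small away from $t_*$, and $dU=\Lambda\sin t\;y\,dt$. So this factor has mass $(1+o(1))\pi/(\Lambda\sin t_*)$, it concentrates at $t_*$, and it makes $U(t)$ asymptotically uniform on $[0,\pi]$. The same is then true of $x_0(t)$.

For the second factor, the formulas for $y$ give
\[
1/y(s)\asymp e^{\beta\Lambda}e^{-\Lambda(1-\cos s)}\qquad\text{for }t_*-\pi\le s\le t_*.
\]
On the $j$th earlier period the density is smaller by the factor $\kappa^j$. So this factor has mass $\asymp\Lambda^{-1/2}e^{\beta\Lambda}$ and concentrates at $s=0$. Also $x_0(s)\to0$ uniformly for $|s|\le t_*/2$, since $x_0(s)=x_0(s+\pi)-\pi$.

Finally, by (\ref{eqn:D}), restoring $D$ multiplies the density by $\exp\big(O(\Lambda^{-1/4})(t-s)\big)$. Because of the factors $\kappa^j$, this changes the measure in total variation by $o(1)$ times its mass.
\end{proof}

By (\ref{eqn:sizes}) and Lemma \ref{lem:gain},
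\begin{equation}
k_b\,g\asymp\Lambda^{1/2}\quad(b\ge5),\qquad\qquad\Lambda\eps g=O(\Lambda^{-1/2}).
\label{eqn:window}
\end{equation}
The first relation says that the response is strong enough to destabilize each comb mode. The second says that it is too weak to mix different modes.

\begin{lem}\label{lem:modes}
Equation (\ref{eqn:lin}) has $M$ linearly independent solutions of the form $e^{\lambda t}X(t)$, with $\re\lambda>0$ and $X$ $\pi$-periodic.
\end{lem}

\begin{proof}
Write $e^{\ii\phi_a}=e^{\ii\Delta_at}w_a$ with $\Delta_a=\Omega_a-1$, so that $w_a$ is $\pi$-periodic and $|w_a|=1$. For $\xi=e^{\lambda t}X$ with $\re\lambda>0$, equation (\ref{eqn:lin}) becomes
\begin{equation}
X'+(\lambda+D)X=\frac\eps2\sum_ak_a\Big(w_aG_{\lambda+\eps-\ii\Delta_a}(\bar w_aX)+\bar w_aG_{\lambda+\eps+\ii\Delta_a}(w_aX)\Big).
\label{eqn:floquet}
\end{equation}
Fix a comb group $b$, so that $\Delta_b\in[\frac14,\frac34]$, and put $\zeta_b=(2\ii/\pi)e^{-\ii\Omega_bt_*}$. Since $1.13<\Omega_bt_*<1.60$, we have $\re\zeta_b=(2/\pi)\sin(\Omega_bt_*)>1/2$. For $\zeta$ in the disc $|\zeta-\zeta_b|\le1/4$ put
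\[
\lambda=\ii\Delta_b-\eps+\tfrac12\eps k_bg\,\zeta.
\]
By (\ref{eqn:window}), $\re\lambda>0$ and $|\lambda+\eps-\ii\Delta_b|=O(\eps g/M)=o(1/M)$.

We estimate the operators $G_z$ in (\ref{eqn:floquet}) by (\ref{eqn:G}). To the first term with $a=b$ we apply the second estimate there. In the first term for another comb group $a$, we have $\dist(z,2\ii\mathbb Z)\ge|a-b|/(4M)$, and these terms sum to $O(\eps\log M)\|X\|_1$. In every remaining term $\dist(z,2\ii\mathbb Z)\ge1/5$, and $\sum_ak_a=O(\Lambda)$. So the right side of (\ref{eqn:floquet}) equals
\[
\frac{\av{\bar w_bX}}{g\zeta}\,w_b+H_\lambda X,\qquad\text{where}\quad\|H_\lambda X\|_\infty\le C\Lambda\eps\|X\|_1.
\]

The periodic solution of $X'+(\lambda+D)X=Y$ is
\[
R_\lambda Y(t)=\int_{-\infty}^t\exp\Big(-\lambda(t-s)-\int_s^tD\Big)Y(s)\,ds,
\]
and $\|R_\lambda Y\|_1\le g\|Y\|_\infty$ by the definition of $g$. By (\ref{eqn:window}), $H_\lambda R_\lambda$ has norm $O(\Lambda^{-1/2})$ on the continuous periodic functions. We may therefore define
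\[
X=R_\lambda(I-H_\lambda R_\lambda)^{-1}w_b,\qquad\Psi(\zeta)=\av{\bar w_bX}/g.
\]
Then $X'+(\lambda+D)X=w_b+H_\lambda X$. So $X$ is a nonzero solution of (\ref{eqn:floquet}) as soon as $\Psi(\zeta)=\zeta$.

The function $\Psi$ is continuous, and
\[
\Psi(\zeta)=\frac1g\int e^{-(\lambda-\ii\Delta_b)(t-s)}\,e^{-\ii(x_b(t)-x_b(s))}\,e^{\ii(x_0(t)-x_0(s))}\,d\mu+O(\Lambda^{-1/2}).
\]
The integrand has modulus at most one, $\lambda-\ii\Delta_b=o(1)$, and $x_b(t)=\Omega_bt+o(1)$. Lemma \ref{lem:gain} gives, uniformly in $b$ and $\zeta$,
\[
\Psi(\zeta)=e^{-\ii\Omega_bt_*}\,\frac1\pi\int_0^\pi e^{\ii v}\,dv+o(1)=\zeta_b+o(1).
\]
Thus $\Psi$ maps the disc into itself, and it has a fixed point by Brouwer's theorem.

We obtain one exponent $\lambda_b$ for each comb group. The numbers $\im\lambda_b=\Delta_b+o(1/M)$ are distinct and lie in $(0,1)$. So the corresponding solutions are eigenfunctions of translation by $\pi$ with distinct eigenvalues $e^{\pi\lambda_b}$, and they are linearly independent.
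\end{proof}

To return to the nonlinear flow we cite the theorems of Oseledets and Pesin; see \cite{Ruelle}. Suppose that an ergodic invariant probability measure of a smooth flow has compact support and $\ell$ positive Lyapunov exponents, counted with multiplicity. Then at almost every point the tangent vectors that decay exponentially in backward time form a subspace of dimension $\ell$. This subspace is tangent to an embedded $\ell$-dimensional disc, whose backward orbits approach the backward orbit of the point. We can now prove our main result.

\begin{thm}\label{thm:main}
There are absolute constants $c>0$ and $P_0$ with the following property. Consider the model (\ref{eqn:model}) on the complete graph with $N\ge2$ and $\alpha>0$, and let $P=N/(1+\alpha^2)$.
\begin{enumerate}
\item[(a)] If $P\ge P_0$, then there is a frequency vector $\omega$, with $\sum\omega_i=0$ and $\max\omega_i-\min\omega_i<N/(4\alpha)$, for which the model has a compact invariant set of quasi-periodic solutions on which every ergodic measure has at least $cNP/\log^7P$ positive Lyapunov exponents. For this $\omega$, the global attractor contains an embedded disc of at least that dimension.
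\item[(b)] For all $N$ and $\alpha$,
\[
\frac{c\,N(1+P)}{\log^7(2+P)}\ \le\ \sup_\omega\,\dim\cA\ \le\ 2N(1+P),
\]
where $\dim$ is the topological, the Hausdorff or the upper box dimension.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take the solution given by Lemma \ref{lem:exist} and Observation \ref{obs:groups}. Since $\nu k=m/(2\alpha)\le N/(8\alpha)$, its natural frequencies lie in an interval of length $(1+o(1))N/(8\alpha)$. Passing to a rotating frame makes their sum zero, and changes neither $\cA$ nor the linearized equations.

Equations (\ref{eqn:groups}) and (\ref{eqn:lin}) are unchanged when an arbitrary constant is added to each $x_a$. The states of all the solutions obtained in this way form an invariant set of quasi-periodic solutions. It is compact, being a continuous image of $[0,\pi]\times\mathbb T^{M+5}$. By Lemmas \ref{lem:twins} and \ref{lem:modes}, at each of its points the tangent vectors that decay exponentially in backward time form a space of dimension at least
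\[
(n-1)M\asymp NP\Lambda^{-7}.
\]
This bounds from below the number of positive exponents of any ergodic measure on the set. The points of the corresponding unstable disc have bounded backward orbits, and every forward orbit of (\ref{eqn:model}) is bounded. So the disc lies in $\cA$.

(b) The three dimensions are listed in increasing order, so the upper bound follows from Lemma \ref{lem:upper}. For $P\ge P_0$ the lower bound follows from (a), after decreasing $c$. For $P<P_0$ take $\omega=0$. Every $\theta$ with $\sum_le^{2\ii\theta_l}=0$ then gives a fixed point. For $N\ge3$ these points form a manifold of dimension $N-2$ near $\theta_l=\pi l/N$, and for $N=2$ they contain a circle. Hence $\dim\cA\ge N/3$, which suffices if $c$ is small.
\end{proof}

\begin{remark}
The theorem determines, up to logarithms, how many variables an exact reduced model needs in the worst case. A continuous one-to-one map of $\cA$ into a $d$-dimensional manifold restricts to the disc of part (a). By invariance of domain, those frequencies require $d\ge cNP/\log^7P$. Conversely, a compact set in Euclidean space admits a one-to-one linear map into $\mathbb R^d$ once $d$ exceeds twice its box dimension\cite{SYC}. So any $d>4N(1+P)$ suffices for every $\omega$. Thus $O(N)$ variables suffice for all frequencies exactly when $P$ stays bounded.

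The frequencies of part (a) lie well inside the region of stable phase-locking. The classical model with edge weights $1/(2\alpha)$ has a stable locked state whenever $\max\omega_i-\min\omega_i<N/(2\alpha)$\cite{DB}, and by \cite{BHL} so does (\ref{eqn:model}).
\end{remark}

\begin{remark}\label{rem:need}
Visits to a repelling phase are necessary for a result of this strength. Put $D_i=\sum_j\gamma_{ij}\cos(\theta_i-\theta_j)$, including $j=i$. On $\cA$ the matrices $(\gamma_{ij})$ and $(\cos(\theta_i-\theta_j))$ are positive semidefinite, by (\ref{eqn:memory}). So is their entrywise product, which equals $A+\mathrm{diag}(D_i)$ and has trace $N/\alpha$. If all $D_i\ge0$ on a compact invariant set, then $\tr_+A\le N/\alpha$ there. By (\ref{eqn:trace}), an ergodic measure on that set has at most
\[
N+N/\alpha^2+N^{3/2}/\alpha
\]
positive exponents. For fixed $\alpha$ this is only $O(N^{3/2})$. The bound applies to rigidly rotating splay clusters, because $\re Z[\Omega t]=\eps^2/(\eps^2+\Omega^2)>0$.
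\end{remark}

\section{Conclusions}

The reduction of the Hebbian Kuramoto model to $N$ dimensions, which is exact for fixed points, does not in general extend to the global attractor. On the complete graph the largest possible dimension is given by (\ref{eqn:main}). It is of order $N$ when $\alpha$ is at least of order $\sqrt N$. For fixed $\alpha$ it comes within a power of $\log N$ of the dimension of the whole phase space.

The upper bound of Lemma \ref{lem:upper} holds for all graphs and all frequencies. The lower bound uses specially chosen frequencies, with many repeated values, and the solutions that realize it are unstable. It therefore does not rule out reduced models that describe typical trajectories approximately. We have not optimized the exponent $7$ or estimated $P_0$. Whether a logarithm is needed at all, and what the dimension is for randomly chosen frequencies, remain open.

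\begin{thebibliography}{99}

\bibitem{SYT} P. Seliger, S. C. Young and L. S. Tsimring, Plasticity and learning in a network of coupled phase oscillators, Phys. Rev. E 65 (2002), 041906.

\bibitem{HNP} S.-Y. Ha, S. E. Noh and J. Park, Synchronization of Kuramoto oscillators with adaptive couplings, SIAM J. Appl. Dyn. Syst. 15 (2016), 162--194.

\bibitem{DBB} B. Duchet, C. Bick and \'A. Byrne, Mean-field approximations with adaptive coupling for networks with spike-timing-dependent plasticity, Neural Comput. 35 (2023), 1481--1528.

\bibitem{CM} R. Cestnik and E. A. Martens, Continuum limit of the adaptive Kuramoto model, arXiv:2407.03433.

\bibitem{MB} E. A. Martens and C. Bick, Multiple timescale dynamics of network adaptation with constraints, arXiv:2507.06359.

\bibitem{BHL} J. C. Bronski, Y. He, X. Li, Y. Liu, D. R. Sponseller and S. Wolbert, The stability of fixed points for a Kuramoto model with Hebbian interactions, arXiv:1611.09941.

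\bibitem{GMT} A. Gushchin, E. Mallada and A. Tang, Phase-coupled oscillators with plastic coupling: synchronization and stability, arXiv:1602.07012.

\bibitem{KMS} C. Kuehn, F. Murphy and J.-E. Sulzbach, Compatibility of higher-order slow-manifold reduction and continuum limits in adaptive networks, arXiv:2606.12607.

\bibitem{BSY} R. Berner, E. Sch\"oll and S. Yanchuk, Multi-clusters in networks of adaptively coupled phase oscillators, arXiv:1809.00573.

\bibitem{CA} D. G. Clark and L. F. Abbott, Theory of coupled neuronal-synaptic dynamics, arXiv:2302.08985.

\bibitem{BV} A. V. Babin and M. I. Vishik, \emph{Attractors of Evolution Equations}, North-Holland, 1992.

\bibitem{GI} J. Guckenheimer and Yu. Ilyashenko, The duck and the devil: canards on the staircase, Moscow Math. J. 1 (2001), 27--47.

\bibitem{COITM} M. Ciszak, S. Olmi, G. Innocenti, A. Torcini and F. Marino, Collective canard explosions of globally-coupled rotators with adaptive coupling, arXiv:2110.10473.

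\bibitem{DO} A. Douady and J. Oesterl\'e, Dimension de Hausdorff des attracteurs, C. R. Acad. Sci. Paris S\'er. A 290 (1980), 1135--1138.

\bibitem{Hunt} B. R. Hunt, Maximum local Lyapunov dimension bounds the box dimension of chaotic attractors, Nonlinearity 9 (1996), 845--852.

\bibitem{Ruelle} D. Ruelle, Ergodic theory of differentiable dynamical systems, Publ. Math. IH\'ES 50 (1979), 27--58.

\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli, Embedology, J. Stat. Phys. 65 (1991), 579--616.

\bibitem{DB} F. D\"orfler and F. Bullo, On the critical coupling for Kuramoto oscillators, SIAM J. Appl. Dyn. Syst. 10 (2011), 1070--1099.

\end{thebibliography}

\end{document}
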